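# Efficient estimation in the partially linear additive model: a proof by second moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Mammen and Park proposed a semi-parametric efficient estimator for the partially linear additive model, built from smooth backfitting and a kernel estimate of the error score. We give a direct proof of its efficiency. A few bounds on the hat matrix replace the stochastic expansion of the backfitting estimator, and one leave-one-out variance inequality replaces the entropy arguments. The estimator and the range of bandwidths are unchanged, and the moment conditions are weaker. We also show that the original statement fails for some pathological density kernels. The proof covers exactly the cases in which the statement is true, and these include all unimodal kernels.

## 1. Introduction

An additive structure on the nonparametric part of a regression model can raise the information on its parametric part. To collect all of this information, one has to estimate both the additive function and the score of the error density. When one sample serves both purposes, the estimated score is evaluated at the same dependent residuals from which it was built. We show that this dependence can be controlled by computing second moments.

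Let $(Y^i,X^i,Z^i)$, $1\le i\le n$, be independent copies of $(Y,X,Z)$, where $X\in\mathbb R^p$, $Z\in[0,1]^d$ and
$$Y=X^\top\beta^0+m^0(Z)+\epsilon,\qquad m^0(z)=m^0_1(z_1)+\dots+m^0_d(z_d).$$
The intercept is absorbed in $m^0$. The error is independent of $(X,Z)$ and has an unknown symmetric density $g$.

The main theorem of Yu, Mammen and Park [14, Theorem 5] states that a one-step estimator based on smooth backfitting attains the information bound for $\beta^0$. Their proof starts from a uniform stochastic expansion of the backfitting estimator, which is proved in a separate extended version that we have not consulted. It continues with bounds on the derivatives of the fitted components, two bracketing entropy arguments, and the proof of a lemma of Bickel [2].

Our proof uses none of these. Given the covariates, the residuals are affine functions of the errors. We bound the coefficients and apply a variance inequality whose proof takes two lines. The outside results needed are textbook ones, such as Bernstein's inequality, the Fredholm alternative and the central limit theorem. Local constant and local linear fits are treated together, and the exponential moment condition of [14] is dropped.

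One qualification is unavoidable. Read literally, the theorem of [14] is false for certain kernels of the density estimator. We give a deterministic condition that is necessary and sufficient for its conclusion. For the usual kernels this condition holds automatically.

We know of no other proof of this theorem, but most of our tools have precedents. The one-step construction goes back to Bickel [2]; for $d=1$ see Cuzick [5], Schick [12] and Bhattacharya and Zhao [1]. Speckman [13] studied partially linear models through the smoother matrix. Smooth backfitting and its projection interpretation are due to Mammen, Linton and Nielsen [10], and Hiabu, Mammen and Meyer [9] simplified the local linear theory. Leave-one-out arguments replace sample splitting in Schick [11], Forrester *et al.* [8] and Chen, Syrgkanis and Austern [4]. Our variance inequality follows from an identity of Decreusefond and Halconruy [6, Theorem 2.9]. Controlling Lipschitz test functions through the $L_1$ norm of an empirical process is familiar from del Barrio, Giné and Matrán [7].

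## 2. The information bound

Write $\varphi=g'/g$, $I_g=E\varphi(\epsilon)^2$ and $\sigma^2=E\epsilon^2$. Let $\mathcal H$ be the space of square integrable additive functions of $Z$, constants included. It is closed under A1 below, by (7). Let $\eta(Z)$ be the coordinatewise projection of $X$ onto $\mathcal H$, and put
$$U=X-\eta(Z),\qquad \Sigma=EUU^\top,\qquad \mathcal I=I_g\Sigma .$$
Then $E(U\mid Z_j)=0$ for every $j$, although $E(U\mid Z)$ need not vanish.

The matrix $\mathcal I$ is the information bound in the sense of [3], as found in [14]. Indeed, the score for $\beta$ is $-X\varphi(\epsilon)$. The nuisance scores are spanned by the variables $u(Z)\varphi(\epsilon)$ with $u\in\mathcal H$, by centered even functions of $\epsilon$, and by centered functions of $(X,Z)$. Since $\varphi$ is odd and $U\perp\mathcal H$, the variable $-U\varphi(\epsilon)$ is orthogonal to all three kinds. It differs from the score for $\beta$ by a score of the first kind. Hence it is the efficient score, and its covariance is $\mathcal I$.

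## 3. Efficient estimation

Bold letters denote values stacked over the sample; for example, $\mathbf m=(m(Z^i))_{i\le n}$. The errors are $\epsilon_1,\dots,\epsilon_n$, the identity matrix is $I$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Assumptions A.**

- **A1.** $Z$ has a density with support $[0,1]^d$. Its one- and two-dimensional marginals are positive and continuously differentiable on $[0,1]$ and $[0,1]^2$.
- **A2.** The kernel $K$ is a symmetric probability density on $[-1,1]$, Lipschitz on $\mathbb R$. The bandwidths satisfy $h_j\asymp n^{-\alpha}$, where $1/5\le\alpha<1/2$.
- **A3.** The components of $m^0$ and $\eta$ are twice continuously differentiable.
- **A4.** $E|X|^2<\infty$, $\Sigma$ is positive definite, and $E|\epsilon|^{\nu}<\infty$ for some $\nu>2$.

These follow from the hypotheses of [14], after rescaling $K$. There $K\ge0$ is implicit in the use of a kernel-weighted scalar product, and the conditions on $X$ and $\Sigma$ are implicit in the limiting covariance. Put
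$$h=\max_jh_j,\qquad\delta=(nh)^{-1/2},\qquad \mathcal B=[0,2h]\cup[1-2h,1].$$

### 3.1. Smooth backfitting as a matrix

Let $K_j(z,v)=K((z-v)/h_j)/\int_0^1K((u-v)/h_j)\,du$. Let $\pi_j(z,v)=1$ in the local constant case, and $\pi_j(z,v)=(1,(v-z)/h_j)^\top$ in the local linear case. For responses $\mathbf W$, smooth backfitting minimizes
$$\frac1n\sum_i\int_{[0,1]^d}\Big\{W_i-\sum_j\pi_j(z_j,Z^i_j)^\top f_j(z_j)\Big\}^2\prod_jK_j(z_j,Z_j^i)\,dz \tag{1}$$
over $f=(f_1,\dots,f_d)$. The fitted value $(S\mathbf W)_i$ is the sum of the first coordinates of the $f_j(Z_j^i)$. This is the estimator of [10, 14]; the centering constraints used there do not affect the sum.

**Theorem 1.** *Under Assumptions A there is a constant $C$ such that (a) and (b) hold with probability tending to one.*

*(a) The matrix $S$ is well defined, $|S_{ik}|\le C\delta^2$, and its absolute row and column sums are at most $C$.*

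*(b) Let $m$ be $m^0$ or a coordinate of $\eta$. The entries of $(I-S)\mathbf m-\sum_j\rho^{(j)}$ are at most $C\delta$ in absolute value, where the vector $\rho^{(j)}$ depends only on $Z_j^1,\dots,Z_j^n$ and $|\rho^{(j)}_i|\le Ch\,1\{Z_j^i\in\mathcal B\}$.*

*(c) Moreover, $\|S\mathbf U\|+\|S^\top\mathbf U\|=O_p(h^{-1/2})$ and $\mathbf U^\top(I-S)\mathbf m=o_p(\sqrt n)$.*

Nothing else about backfitting is used. All proofs are in the Appendix.

### 3.2. The Gaussian profile estimator

Put $\tilde{\mathbf X}=(I-S)\mathbf X$ and $\tilde{\mathbf Y}=(I-S)\mathbf Y$, and define
$$\hat\beta=(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\tilde{\mathbf X}^\top\tilde{\mathbf Y},\qquad \hat{\boldsymbol\epsilon}=\tilde{\mathbf Y}-\tilde{\mathbf X}\hat\beta .$$

**Theorem 2.** *Under Assumptions A, $\sqrt n(\hat\beta-\beta^0)=\Sigma^{-1}n^{-1/2}\sum_iU^i\epsilon_i+o_p(1)$.*

This contains Theorem 4 of [14].

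### 3.3. Adaptation to the error density

For a kernel $L$, write $L_a(t)=L(t/a)/a$ and $\hat g(t)=b+n^{-1}\sum_iL_a(t-\hat\epsilon_i)$. Let $\hat\varphi$ be the odd part of $\hat g'/\hat g$, and let $\hat J=n^{-1}\sum_i\hat\varphi(\hat\epsilon_i)^2$. The estimator of [14] is
$$\tilde\beta=\hat\beta-(\hat J\,\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}\sum_i\tilde X^i\hat\varphi(\hat\epsilon_i).$$

**Assumptions B.**

- **B1.** $g$ is symmetric and absolutely continuous, and $I_g<\infty$.
- **B2.** $L$ is a symmetric density with three bounded Lipschitz derivatives.
- **B3.** The positive sequences $a,b$ tend to zero. With $c=a\wedge b$, we have $\sqrt n\,hbc^2\to\infty$ and $a^2/h\to\infty$.

These are the assumptions of [14], without a logarithmic factor in B3. The deterministic counterparts of $\hat g$, $\hat\varphi$ and $\hat J$ are
$$g_n=b+g*L_a,\qquad\varphi_n=g_n'/g_n,\qquad J_n=E\varphi_n(\epsilon)^2 .$$
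Put also $\lambda_n=E\varphi_n(\epsilon)\varphi(\epsilon)$ and $\chi_n(t)=t-\{\varphi_n(t)+\lambda_nt\}/J_n$.

**Theorem 3.** *Under Assumptions A and B,*
$$\sqrt n(\tilde\beta-\beta^0)=\Sigma^{-1}n^{-1/2}\sum_iU^i\chi_n(\epsilon_i)+o_p(1). \tag{2}$$
*If $J_n\to I_g$, then*
$$\sqrt n(\tilde\beta-\beta^0)\Rightarrow N(0,\mathcal I^{-1}). \tag{3}$$

The condition $J_n\to I_g$ is not stated in [14]. The next result shows that imposing it loses no valid case.

**Theorem 4.** *Let Assumptions A and B hold.*

*(a) $J_n\to I_g$ in each of the following cases:*

- *(i) $L(0)>0$ and $L^*(u)=\sup_{|u'-u|\le1}L(u')$ is integrable;*
- *(ii) $a=O(b)$;*
- *(iii) $g$ is unimodal.*

*(b) If $J_n\not\to I_g$, then (3) is false.*

*(c) There are $g,L,a,b$ satisfying the hypotheses of [14] for which $J_n\to\infty$.*

Case (i) includes every unimodal kernel, in particular the Gaussian kernel used in the simulations of [14]. For such kernels (3) holds under Assumptions A and B alone. Parts (b) and (c) play no role in the proof of efficiency.

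## Appendix

Bounds involving a constant $C$ or the symbol $O(\cdot)$ are uniform in indices and arguments. When random, they are asserted on an event that depends only on the covariates and has probability tending to one. We write $E_*$ for expectation given all covariates. With $\gamma=h+(\sqrt n\,h)^{-1}$, Assumption A2 gives
$$nh^5\le C,\qquad h^2\le C\delta,\qquad \delta\le\sqrt n\,\delta^2\le\gamma,\qquad n^{-1/4}\le\gamma\to0. \tag{4}$$

### A.1. Proof of Theorem 1

Let $\kappa_j=K_j\pi_j$ and $y_j^{\mathbf W}(z)=n^{-1}\sum_i\kappa_j(z,Z_j^i)W_i$. The normal equations of (1) are $\mathcal Mf=y^{\mathbf W}$, where
$$(\mathcal Mf)_j(z)=M_j(z)f_j(z)+\sum_{l\ne j}\int_0^1 M_{jl}(z,z')f_l(z')\,dz',$$
$$M_j(z)=\frac1n\sum_i\kappa_j(z,Z_j^i)\pi_j(z,Z_j^i)^\top,\qquad M_{jl}(z,z')=\frac1n\sum_i\kappa_j(z,Z_j^i)\kappa_l(z',Z_l^i)^\top .$$
Let $\mathcal N$ consist of the tuples whose first coordinates are constants with sum zero and whose slope coordinates, if any, vanish. On the product of Lebesgue $L_2$ spaces, $\mathcal M$ is self-adjoint, $\mathcal M\mathcal N=0$ and $y^{\mathbf W}\perp\mathcal N$.

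**Lemma 1.** *The matrices $M_j$, $M_j^{-1}$ and $M_{jl}$ are $O(1)$. For continuous $y\perp\mathcal N$, the equation $\mathcal Mf=y$ has a unique solution $f\perp\mathcal N$, and*
$$\sup_z|f_j(z)-M_j(z)^{-1}y_j(z)|\le C\|y\|_1. \tag{5}$$

*Proof.* The entries of $M_j$ (with $s=1$) and of $M_{jl}$ (with $s=2$) are averages of terms whose size and variance are $O(h^{-s})$. Their Lipschitz constants are polynomial in $n$. Bernstein's inequality on a polynomially fine grid shows that their uniform deviations from their means are
$$O\big(\{\log n/(nh^s)\}^{1/2}\big)=o(1). \tag{6}$$
The means are bounded. Also $EM_j(z)$ is uniformly positive definite, because at least one half of the kernel window lies in $[0,1]$. This proves the first claim.

Next, there is $\lambda\in(0,1]$ such that
$$E\Big\{\sum_ju_j(Z_j)\Big\}^2\ge\lambda\sum_jEu_j(Z_j)^2\quad\text{whenever the }Eu_j(Z_j)\text{ are equal}. \tag{7}$$
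This is a classical compactness argument; compare [3, Appendix A.4]. The left side is the quadratic form of the identity plus a Hilbert–Schmidt operator, so it is coercive on the orthogonal complement of its null space. A null element satisfies $u_j=-\sum_{l\ne j}E\{u_l(Z_l)\mid Z_j=\cdot\}$ and is therefore continuous. Its sum then vanishes on all of $[0,1]^d$, so the $u_j$ are constants with sum zero. This gives (7).

Given $Z$, draw independent $\zeta_j$ with densities $K_j(\cdot,Z_j)$, and put $\xi_j=\pi_j(\zeta_j,Z_j)^\top f_j(\zeta_j)$. Add to $f\perp\mathcal N$ an element of $\mathcal N$ that makes the $E\xi_j$ equal. This preserves $\langle f,E\mathcal Mf\rangle$ and does not decrease $\|f\|_2$. By (7),
$$\langle f,E\mathcal Mf\rangle=E\Big\{\sum_jE(\xi_j\mid Z_j)\Big\}^2+\sum_jE\operatorname{var}(\xi_j\mid Z_j)\ge\lambda\sum_jE\xi_j^2=\lambda\sum_j\int f_j^\top(EM_j)f_j .$$
Thus $E\mathcal M$, and by (6) also $\mathcal M$, is uniformly coercive on $\mathcal N^\perp$. Existence and uniqueness follow.

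Write $\mathcal M=\mathcal D+\mathcal K$, where $\mathcal D$ is multiplication by the $M_j$ and $\mathcal K$ has a bounded kernel. Put $u=f-\mathcal D^{-1}y$. Both $\mathcal Mu=-\mathcal K\mathcal D^{-1}y$ and the projection of $u$ onto $\mathcal N$ have $L_2$ norm at most $C\|y\|_1$. Hence $\|u\|_2\le C\|y\|_1$, and so $\|f\|_1\le C\|y\|_1$. Now (5) follows from $u=-\mathcal D^{-1}\mathcal Kf$. ∎

Integrating the upper left entries of $M_j$ and $M_{jl}$ gives two *counting bounds*. An interval of length $O(h)$ contains $O(nh)$ of the $Z_j^i$. A square of side $O(h)$ contains $O(nh^2)$ of the pairs $(Z_j^i,Z_l^i)$.

*Proof of (a).* Write $f_j^\circ(v)=\int\kappa_j(z,v)^\top f_j(z)\,dz$. For the solution $f$ with responses $\mathbf W$, define $(T_j\mathbf W)_i=f_j^\circ(Z_j^i)$. Let $S_j$ be the univariate smoother matrix, so that $(S_j\mathbf W)_i$ is the first coordinate of $(M_j^{-1}y_j^{\mathbf W})(Z_j^i)$. It depends only on $Z_j^1,\dots,Z_j^n$. The normal equations give
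$$S=\sum_jS_j\Big(I-\sum_{l\ne j}T_l\Big). \tag{8}$$
When $\mathbf W$ is the $k$th unit vector, $\|y^{\mathbf W}\|_1\le C/n$. By (5), the $(i,k)$ entries of $S$, $S_j$ and $T_j$ are bounded in absolute value by
$$C/n+C\delta^2\sum_l1\{|Z_l^i-Z_l^k|\le2h\}.$$
The counting bounds prove (a) for all these matrices. In particular, they have operator norm $O(1)$, and their rows and columns have Euclidean norm $O(\delta)$.

*Proof of (b).* Choose components $m_j$ with equal Lebesgue integrals. Put $t_j=m_j$ or $t_j=(m_j,h_jm_j')^\top$, according to the type of fit. Then $t\perp\mathcal N$. We claim that
$$m_j-t_j^\circ\ \text{ and }\ y_j^{\mathbf m_j}-M_jt_j\quad\text{are }O(h)\text{ on }[0,1]\text{ and }O(\delta)\text{ off }\mathcal B. \tag{9}$$
In the local linear case both are $O(h^2)$ by Taylor's formula.

In the local constant case both are $O(h)$, and off $\mathcal B$ it remains to bound the linear Taylor terms. For the first function, $\int K_j(z,v)(v-z)\,dz=0$ by symmetry. For the second, $n^{-1}\sum_iK_j(z,Z_j^i)(Z_j^i-z)$ has mean $O(h^2)$, by symmetry and A1. As in (6), it deviates from its mean by $O(h\delta\sqrt{\log n})$. This proves (9).

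Let $f$ be the solution with responses $\mathbf m$. Then
$$\{\mathcal M(f-t)\}_j=(y_j^{\mathbf m_j}-M_jt_j)+\sum_{l\ne j}y_j^{\mathbf m_l-\mathbf t_l^\circ}.$$
By (9) and the counting bounds, the last sum is $O(\delta+h^2)=O(\delta)$. The whole right side has $L_1$ norm $O(\delta)$. So (5) gives $f_j=M_j^{-1}y_j^{\mathbf m_j}+O(\delta)$, and entrywise
$$(I-S)\mathbf m=\sum_j(I-S_j)\mathbf m_j+O(\delta),\qquad \mathbf m_l-T_l\mathbf m=O(h+\delta).$$
Take $\rho_i^{(j)}=1\{Z_j^i\in\mathcal B\}\{(I-S_j)\mathbf m_j\}_i$ and use (9).

*Proof of (c).* Given $Z_j^1,\dots,Z_j^n$, the $U^i$ are independent and centered. Suppose a matrix $B$ depends only on these coordinates and has $n$ columns, each of norm $O(\tau_n)$. A conditional second moment gives
$$\|B\mathbf U\|=O_p(\sqrt n\,\tau_n). \tag{10}$$
Thus $\|S_j\mathbf U\|+\|S_j^\top\mathbf U\|=O_p(h^{-1/2})$, and (8) gives the bound on $S^\top\mathbf U$. The summands of $y_j^{\mathbf U}$ are centered, so $E\|y^{\mathbf U}\|_2^2\le C\delta^2$. Now (5) gives the bound on $S\mathbf U$. Finally, by (8)–(10),
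$$\mathbf U^\top(I-S)\mathbf m=\sum_j\mathbf U^\top(I-S_j)\mathbf m_j-\sum_j\sum_{l\ne j}(S_j^\top\mathbf U)^\top(\mathbf m_l-T_l\mathbf m).$$
This is $\sqrt n\,O_p\{h+h^{-1/2}(h+\delta)\}=o_p(\sqrt n)$. ∎

### A.2. Proof of Theorem 2

Put $\mathbf r=(I-S)\mathbf m^0$ and $D=\tilde{\mathbf X}-\mathbf U=(I-S)\boldsymbol\eta-S\mathbf U$. Theorem 1 and the counting bounds give
$$\|\mathbf r\|^2+\|D\|^2=O_p(nh^3+h^{-1})=o_p(\sqrt n).$$
Let $V=n^{-1/2}\tilde{\mathbf X}$. Using Theorem 1(c) as well, we get
$$V^\top V=\Sigma+o_p(1),\qquad V^\top\mathbf r=o_p(1),\qquad\|(I-S)^\top V-n^{-1/2}\mathbf U\|=o_p(1).$$
The errors are independent of these quantities, and
$$\theta:=\sqrt n(\hat\beta-\beta^0)=(V^\top V)^{-1}V^\top\{\mathbf r+(I-S)\boldsymbol\epsilon\}. \tag{11}$$
The theorem follows, and so does the bound $E_*|\theta|^2\le C$. ∎

### A.3. Proof of Theorem 3

By B3 and (4), $h^{3/2}\le C(\sqrt n\,h)^{-1}=o(b^3)$, so $h=o(b^2)$. Since also $h=o(a^2)$,
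$$\gamma=o(c^2). \tag{12}$$
For Lipschitz $f$, write $\bar f(s)=Ef(\epsilon+s)$. Then $\bar f$ is odd if $f$ is odd. Since $\|g'\|_1\le I_g^{1/2}$, moving one derivative onto $g$ gives
$$\|\bar f^{(k+1)}\|_\infty\le I_g^{1/2}\|f^{(k)}\|_\infty . \tag{13}$$
Let $E_i$ denote integration over $\epsilon_i$ alone. We need three lemmas, none of which involves backfitting.

**Lemma 2.** *Let $F_i$ and $F_{ik}$ be square integrable functions of $\boldsymbol\epsilon$, where $F_{ik}$ does not involve $\epsilon_k$. Then*
$$E\Big\{\sum_i(F_i-E_iF_i)\Big\}^2\le\sum_{i,k}E(F_i-F_{ik})^2 .$$

*Proof.* The operators $Q_i=1-E_i$ are commuting orthogonal projections, so $E(Q_iF_i\,Q_kF_k)=E(Q_kF_i\,Q_iF_k)$. Apply $2xy\le x^2+y^2$ and $Q_kF_i=Q_k(F_i-F_{ik})$. ∎

**Lemma 3.** *For $k=1,2,3$ we have $|g_n^{(k)}|\le Cc^{-k}g_n$, and hence $\|\varphi_n^{(k-1)}\|_\infty\le Cc^{-k}$. Moreover, $\varphi_n(\epsilon)\to\varphi(\epsilon)$ in probability, and $\liminf J_n\ge I_g$.*

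*Proof.* Fix $t$. Put $\Gamma(u)=g(t-au)$, $\mu=\int\Gamma L=(g*L_a)(t)$ and $N_k=\int|\Gamma'L^{(k)}|$. Then
$$|g_n^{(k)}(t)|\le a^{-k}N_{k-1},\qquad N_k^2\le aI_g\int\Gamma\,(L^{(k)})^2,$$
the second by Cauchy–Schwarz. As $L\ge0$ and $L,L''$ are bounded, $L^2+(L')^2\le CL$. So $N_0+N_1\le C(a+\mu)$.

Integrate the identity $(L'')^2=LL^{(4)}+(L'L''-LL''')'$ against $\Gamma$, by parts in the last term. This gives $\int\Gamma(L'')^2\le C(\mu+N_0+N_1)$, so $N_2\le C(a+\mu)$ too. The derivative bounds follow from $a+\mu\le(a/c)g_n(t)$.

The remaining claims follow from the $L_1$ convergences $g*L_a\to g$ and $g'*L_a\to g'$, and from Fatou's lemma. ∎

**Lemma 4.** *For a fixed vector $u$ and matrix $B$, the total variation distance between the laws of $\boldsymbol\epsilon$ and $\boldsymbol\epsilon+u+B\boldsymbol\epsilon$ is at most $C(\|u\|+\|B\|+\sum_i|B_{ii}|)$, where $C$ depends only on $g$.*

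*Proof.* We may assume $\|B\|\le1/2$. For $0\le t\le1$, put $u_t=(I+tB)^{-1}u$ and $B_t=(I+tB)^{-1}B=B-tBB_t$. Then
$$\|u_t\|\le2\|u\|,\qquad\|B_t\|\le2\|B\|,\qquad\sum_i|(B_t)_{ii}|\le\sum_i|B_{ii}|+\|B\|.$$
Take a smooth compactly supported $F$ with $|F|\le1$, and let $F_t(x)=F(x+tu+tBx)$. Since $\partial_tF_t(x)=\nabla F_t(x)^\top(u_t+B_tx)$, integration by parts gives
$$|\partial_tEF_t(\boldsymbol\epsilon)|\le E\Big|\operatorname{tr}B_t+\sum_i\varphi(\epsilon_i)(u_t+B_t\boldsymbol\epsilon)_i\Big|.$$
The diagonal of $B_t$ contributes at most $(1+\sigma I_g^{1/2})\sum_i|(B_t)_{ii}|$. By Lemma 2, the rest has second moment at most $I_g(\|u_t\|^2+2\sigma^2\|B_t\|^2)$. Integrate over $t$. ∎

**Step 1: the residuals.** Let $v_i$ and $v_i'$ be the rows of $V$ and $(I-S)^\top V$. Both have bounded sums of squares, and $\sum_i|v_i|\le C\sqrt n$. By (11),
$$\Delta:=\hat{\boldsymbol\epsilon}-\boldsymbol\epsilon=\mathbf r-S\boldsymbol\epsilon-V\theta=E_*\Delta+A\boldsymbol\epsilon,\qquad A=-S-V(V^\top V)^{-1}V^\top(I-S).$$
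Let $\rho=\sum_j\rho^{(j)}$, with $m=m^0$ in Theorem 1(b). Its entries are $O(h)$, and only $O(nh)$ of them are nonzero. Theorem 1 and $E_*|\theta|^2\le C$ give
$$E_*(\Delta_i-\rho_i)^2\le C(\delta^2+|v_i|^2),\qquad E_*\Delta_i^2\le C(\gamma^2+|v_i|^2),\qquad |A_{ii}|\le C(\delta^2+|v_i||v_i'|). \tag{14}$$
With (4), it follows that
$$n^{-1}\sum_i|\Delta_i|=O_p(\delta),\qquad n^{-1}\|\Delta\|^2=O_p(\gamma^2),\qquad\sum_i|v_i|\Delta_i^2=O_p(1). \tag{15}$$
The least squares equations $V^\top\hat{\boldsymbol\epsilon}=0$ give
$$V^\top\Delta=-V^\top\boldsymbol\epsilon=O_p(1). \tag{16}$$

**Step 2: one bound for all Lipschitz functions.** Let the weights $w_i$ depend only on the covariates, with $\sum_iw_i^2\le C$. We claim that
$$\sup_{\operatorname{Lip}(f)\le1}\Big|\sum_iw_i\{f(\hat\epsilon_i)-\bar f(\Delta_i)\}\Big|=O_p(1). \tag{17}$$
Put $e=\mathbf r+(I-S)\boldsymbol\epsilon$. The braces differ from $f(e_i)-E_if(e_i)$ by at most $2|v_i||\theta|+|S_{ii}|(|\epsilon_i|+\sigma)$. The weighted sum of these differences is $O_p(1)$. Furthermore,
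$$\sum_iw_i(1-E_i)f(e_i)=-\int f'(t)N(t)\,dt,\qquad N(t)=\sum_iw_i(1-E_i)1\{e_i\le t\}.$$
Let $e_{ik}$ be $e_i$ with $\epsilon_k$ set to zero. Bounded row sums imply $E_*(|e_i|^\nu+|e_{ik}|^\nu)\le C$. Apply Lemma 2 for each $t$, and then Hölder's inequality:
$$E_*\int(1+|t|)^{\nu-1}N(t)^2dt\le\sum_{i,k}w_i^2E_*\big\{|e_i-e_{ik}|(1+|e_i|+|e_{ik}|)^{\nu-1}\big\}\le C\sum_{i,k}w_i^2|(I-S)_{ik}|\le C.$$
Since $\nu-1>1$, Cauchy–Schwarz gives $\int|N|=O_p(1)$. This proves (17).

**Step 3: replacing $\hat\varphi$ by $\varphi_n$.** Use (17) with $w_i=n^{-1/2}$ and $f=L_a^{(k)}(t-\cdot)$. Then use (13) and (15) to replace $\bar f(\Delta_i)$ by $\bar f(0)$. For $k=0,1,2$ we obtain
$$\|\hat g^{(k)}-g_n^{(k)}\|_\infty=O_p(n^{-1/2}a^{-k-2}+\delta a^{-k-1})=O_p\{a^{-k}(\sqrt n\,h)^{-1}\}=o_p(bc^{2-k}),$$
where we used $a^2\ge h$ and B3. By Lemma 3 and $g_n\ge b$, the function $u=(\hat g-g_n)/g_n$ satisfies $\|u^{(k)}\|_\infty=o_p(c^{2-k})$. The difference $\psi=\hat\varphi-\varphi_n$ is the odd part of $u'/(1+u)$. Therefore
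$$\|\psi\|_\infty+\|\psi'\|_\infty=o_p(1).$$
Since $\bar\psi(0)=0$, (13) and (15)–(17) give
$$\sum_iv_i\psi(\hat\epsilon_i)=\bar\psi'(0)V^\top\Delta+\|\psi'\|_\infty\,O_p\Big(1+\sum_i|v_i|\Delta_i^2\Big)=o_p(1). \tag{18}$$
Also, the root mean square of $\hat\varphi(\hat\epsilon_i)-\varphi_n(\epsilon_i)$ is at most $\|\psi\|_\infty+O_p(\gamma/c^2)=o_p(1)$. The variance of $n^{-1}\sum_i\varphi_n(\epsilon_i)^2$ is at most $C/(nc^4)\to0$. Hence
$$\hat J/J_n\to1\quad\text{in probability}. \tag{19}$$

**Step 4: linearization.** Let $G=\{i:|v_i|\le\gamma\}$, and let $H$ be its complement. We claim that
$$\sum_{i\in G}v_i\{\varphi_n(\hat\epsilon_i)-\varphi_n(\epsilon_i)+\lambda_n\Delta_i\}=o_p(1). \tag{20}$$
Apply Lemma 2 coordinatewise to $F_i=v_i\{\varphi_n(\hat\epsilon_i)-\varphi_n(\epsilon_i)\}$ for $i\in G$, with $F_i=0$ otherwise. Take $F_{ii}=0$, and for $k\ne i$ obtain $F_{ik}$ by setting $\epsilon_k=0$. Since $\sigma^2\sum_kA_{ik}^2\le E_*\Delta_i^2$, we get
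$$E_*\Big|\sum_i(F_i-E_iF_i)\Big|^2\le Cc^{-4}\sum_G|v_i|^2E_*\Delta_i^2\le C\gamma^2/c^4\to0 .$$
Moreover,
$$|E_iF_i-v_i\bar\varphi_n(\Delta_i)|\le Cc^{-2}|v_i||A_{ii}|(|\epsilon_i|+\sigma),$$
and $\sum_G|v_i||A_{ii}|\le C\gamma$ by (14). It remains to show that $\sum_Gv_iR(\Delta_i)=o_p(1)$, where $R(s)=\bar\varphi_n(s)+\lambda_ns$.

The function $R$ is odd, and $R'(0)=0$ by integration by parts. Lemma 3 and (13) give $|R''|\le Cc^{-2}$ and $|R'''|\le Cc^{-3}$. With $s_i=\delta+|v_i|$, (14) yields
$$E_*\sum_G|v_i||R(\Delta_i)-R(\rho_i)|\le Cc^{-2}\sum_G|v_i|(|\rho_i|s_i+s_i^2)\le Cc^{-2}(\delta\|\rho\|+h+\sqrt n\,\delta^2+\gamma).$$
Since $\delta\|\rho\|\le Ch$, this is $O(\gamma/c^2)=o(1)$.

Only the boundary term $\sum_Gv_iR(\rho_i)$ is left. For $s=O(h)$ we have $R(s)=O(h^3/c^3)=O(h^{3/2})\cdot o(1)$. We may extend the sum to all $i$ at a cost $o(1)$, because $|v_i|>h^{3/2}$ on $H$.

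Next, $R(\rho_i)=\sum_jR(\rho_i^{(j)})$ unless two coordinates of $Z^i$ lie in $\mathcal B$. This happens for $O(nh^2)$ indices, which contribute $o(\sqrt{nh^5})=o(1)$ by Cauchy–Schwarz. Finally, (10) and $\|D\|=o_p(n^{1/4})$ give
$$\sum_iv_iR(\rho_i^{(j)})=n^{-1/2}(\mathbf U+D)^\top R(\rho^{(j)})=O_p(h^{3/2}+h^2\|D\|)=o_p(1).$$
This proves (20).

**Step 5: the large rows.** This step and Lemma 4 are needed only for heavy-tailed covariates: if $E|X|^4<\infty$, then $H$ is empty with probability tending to one.

In general $|H|\le C\gamma^{-2}=o(n)$. So $\tau^2:=\sum_H|v_i|^2=o_p(1)$, by the integrability of $|U|^2$ and the bound on $D$. By (14),
$$\sum_HE_*\Delta_i^2\le C\tau^2,\qquad\sum_H|A_{ii}|\le C\tau.$$
Apply Lemma 4, given the covariates, to the perturbation $(\Delta_i1\{i\in H\})_i$. The laws of $(\hat\epsilon_i)_{i\in H}$ and $(\epsilon_i)_{i\in H}$ are then within $C\tau$ in total variation.

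The sum $\sum_Hv_i\varphi_n(\epsilon_i)$ has conditional second moment $\tau^2J_n$. So both it and $\sum_Hv_i\varphi_n(\hat\epsilon_i)$ are $o_p(J_n^{1/2})$. The same holds for $\lambda_n\sum_Hv_i\Delta_i$, because $\lambda_n^2\le I_gJ_n$.

**Step 6: conclusion.** Combine (16), (18), (20) and Step 5, recalling that $\liminf J_n>0$:
$$\sum_iv_i\hat\varphi(\hat\epsilon_i)=\sum_iv_i\{\varphi_n(\epsilon_i)+\lambda_n\epsilon_i\}+o_p(J_n^{1/2}).$$
The braces are independent and centered, with variance $O(J_n)$. We may therefore replace $v_i$ by $n^{-1/2}U^i$. Now (19) and Theorem 2 give (2).

If $J_n\to I_g$, the convergence in probability in Lemma 3 becomes convergence in $L_2(g)$. Hence $\chi_n\to-\varphi/I_g$ in $L_2(g)$, and the central limit theorem gives (3). ∎

### A.4. Proof of Theorem 4

*Proof of (a).* Let $\iota=\varphi^2g$. Cauchy–Schwarz gives $\varphi_n^2\le(\iota*L_a)/g_n$. Fix $M>1$ and put $\Omega_n=\{g>Mg_n\}$, so that $\int_{\Omega_n}g\to0$. Off $\Omega_n$, the function $\varphi_n^2g$ is bounded by $M\iota*L_a$, which converges in $L_1$. By generalized dominated convergence, $\int_{\Omega_n^c}\varphi_n^2g\to I_g$. It remains to show that $\int_{\Omega_n}\varphi_n^2g\to0$.

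In case (i), choose $0<s\le1$ such that $L$ is bounded away from zero on $[-2s,2s]$. Let $\Lambda$ be the uniform density on $[-s,s]$. For $|x-t|\le sa$,
$$\varphi_n(t)^2\le C\,\frac{(\iota*L_a^*)(x)}{b+(g*\Lambda_a)(x)}.$$
Multiply by $\Lambda_a(x-t)g(t)1_{\Omega_n}(t)$ and integrate in both variables:
$$\int_{\Omega_n}\varphi_n^2g\le C\int(\iota*L_a^*)\,\frac{(g1_{\Omega_n})*\Lambda_a}{b+g*\Lambda_a}.$$
The ratio lies in $[0,1]$ and tends to zero in $g$-measure. Also $\iota*L_a^*\to\|L^*\|_1\iota$ in $L_1$. So the integral tends to zero.

In the other two cases $\Omega_n$ is eventually empty if $M$ is large. Choose $u_0$ with $\int_0^{u_0}L\ge1/4$.

In case (ii), Cauchy–Schwarz gives $|\sqrt{g(t)}-\sqrt{g(x)}|^2\le I_g|t-x|/4$. Thus $g(t)\le2g(t-au)+Ca$ for $0\le u\le u_0$. Averaging against $L$ gives $g\le8g*L_a+Ca\le Cg_n$.

In case (iii), monotonicity gives $g*L_a\ge g/4$ for $|t|\ge u_0a$. For $|t|\le u_0a$, both $g*L_a$ and $g$ tend uniformly to $g(0)>0$.

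*Proof of (b).* Pass to a subsequence along which $I_g/J_n\to x\in[0,1)$. If $x=0$, then $\chi_n(\epsilon)\to\epsilon$ in $L_2$. If $x>0$, then $\varphi_n\to\varphi$ weakly in $L_2(g)$, so $\lambda_n\to I_g$ and $E\epsilon\varphi_n(\epsilon)\to-1$. In both cases
$$E\chi_n(\epsilon)^2\to I_g^{-1}+x(1-x)I_g^{-1}+(1-x)^2(\sigma^2-I_g^{-1}).$$
By (a)(iii), $g$ is not Gaussian, so $\sigma^2>I_g^{-1}$. The limit therefore exceeds $I_g^{-1}$. Lindeberg's condition holds in (2), because $U$ is independent of $\epsilon$ and $\|\varphi_n\|_\infty=o(\sqrt n)$. Along the subsequence, the limit law is thus normal with covariance strictly larger than $\mathcal I^{-1}$.

*Proof of (c).* Let $\zeta$ be smooth, positive on $(1,2)$ and zero elsewhere. Take
$$L(u)\propto\zeta(|u|),\qquad g(t)\propto\sum_{k\ge1}100^{-k}\zeta(10^k|t|)^2 .$$
Then B1 and B2 hold, and $g$ has compact support. Put $a_k=0.6\cdot10^{-k}$, $t_0=1.5\cdot10^{-k}$ and $t_1=1.8\cdot10^{-k}$. Inspection of the supports shows that $(g*L_{a_k})(t_0)=0<(g*L_{a_k})(t_1)$, while $g>0$ on $[t_0,t_1]$. For $a=a_k$, Cauchy–Schwarz gives
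$$\int\varphi_n^2g\ge\frac{\min_{[t_0,t_1]}g}{t_1-t_0}\,\log^2\Big\{1+\frac{(g*L_{a_k})(t_1)}{b}\Big\}.$$
Choose $b=b_k\le1/k$ so small that the right side exceeds $k$. Let $k=k(n)\to\infty$ so slowly that B3 holds together with $a^2/(h\log^2n)\to\infty$, as required in [14]. Then $J_n\to\infty$. By (2), $\tilde\beta$ is asymptotically equivalent to $\hat\beta$, which is inefficient for this $g$. ∎

## References

[1] Bhattacharya, P.K. and Zhao, P.-L. (1997). Semiparametric inference in a partial linear model. *Ann. Statist.* **25** 244–262.

[2] Bickel, P.J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

[3] Bickel, P.J., Klaassen, C.A.J., Ritov, Y. and Wellner, J.A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins Univ. Press.

[4] Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

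[5] Cuzick, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.* **20** 1129–1136.

[6] Decreusefond, L. and Halconruy, H. (2017). Malliavin and Dirichlet structures for independent random variables. arXiv:1707.07915.

[7] del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions. *Ann. Probab.* **27** 1009–1071.

[8] Forrester, J., Hooper, W., Peng, H. and Schick, A. (2003). On the construction of efficient estimators in semiparametric models. *Statist. Decisions* **21**.

[9] Hiabu, M., Mammen, E. and Meyer, J.T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

[10] Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

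[11] Schick, A. (1987). A note on the construction of asymptotically linear estimators. *J. Statist. Plann. Inference* **16** 89–105.

[12] Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.* **21** 1486–1521.

[13] Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50** 413–436.

[14] Yu, K., Mammen, E. and Park, B.U. (2011). Semi-parametric regression: Efficiency gains from modeling the nonparametric part. *Bernoulli* **17** 736–748. arXiv:1104.4410.
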